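# The Delay of Exact Bayesian Social Learning over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a binary Gaussian problem with independent agents, geometric pooling of beliefs leaves a constant factor between each agent's error probability and the centralized one. This factor amounts to a delay. We ask how much delay remains when every agent knows the model and the graph, remembers everything, and announces its exact posterior. We consider Gaussian shift-in-mean observations that may be vector-valued and correlated across the agents, with all nonzero eigenvalues of the correlation matrix at least $\lambda\in(0,1]$. For $K$ agents on a strongly connected directed graph of diameter at most $D$, the worst-case delay is of order
$$(K/\lambda)^{\frac{D+1}{D+3}},$$
with constants depending only on $D$. The exponent comes from the lengths of directed cycles. As a function of $1/\lambda$, it is $1/2$ on every connected undirected graph and $L/(L+2)$ on the directed ring of $L$ agents. The matching lower bounds use correlated data. For independent data the upper bound holds with $\lambda=1$, and we construct networks of diameter three where every Bayesian agent is $\Omega(\sqrt K)$ rounds late, while suitably weighted geometric pooling keeps every informative agent fewer than four rounds late.

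## I. Introduction and Related Work

In *social learning* (SL), agents receive private data streams and try to identify a common hypothesis by exchanging beliefs with their neighbors. With independent agents and under regularity conditions, geometric pooling can attain the error exponent of the centralized test. Huang and Wang [2] bounded the remaining loss by a constant factor. Scala, Carpentiero, Matta, and Sayed [1] computed that factor exactly in the binary Gaussian case, for traditional SL and for the doubly non-Bayesian (NB²) strategy. They list dependence across the agents among the open directions.

Part of the loss is unavoidable. For independent agents, [3] identifies the smallest loss of any decentralized strategy. In a binary problem it amounts to a delay equal to a weighted mean of graph distances, and so it is less than the diameter. Geometric pooling can be much slower.

The most natural way to improve on [1] is to remove the non-Bayesian step. Each agent still announces one belief per round, but that belief is now its true posterior given everything it has seen. We call this *Bayesian SL* and determine how far it can go.

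1. On every strongly connected directed graph, and for every binary Gaussian shift-in-mean model, Bayesian SL has a bounded delay. If each link lies on a directed cycle of length at most $L$, our bound grows as $(K/\lambda)^{L/(L+2)}$ at fixed $L$ and diameter (Theorem 1).
2. The exponent $L/(L+2)$ is optimal for every $L\ge2$. The examples have correlated vector observations (Theorem 2).
3. With the independent scalar data of [1], Bayesian SL can have an error probability larger than that of NB² by a factor $\exp(\Omega(\Delta\sqrt K))$ at every informative agent, where $\Delta$ is the total Kullback–Leibler (KL) divergence per round (Theorem 3).

The closest work on posterior exchange with streaming data is by Sayin, Kozat, and Başar [4]. For Gaussian estimation, they show that exchanging conditional means is as good as forwarding raw data on trees, but not on a cycle of four agents. With one sample per agent on an undirected graph, Mossel, Olsman, and Tamuz [5] prove convergence within $2KD$ rounds. Their proof counts dimensions, which gives no bound when new data arrive in every round. Aaronson [6] bounds the time to approximate agreement on directed graphs by charging disagreement to the growth of second moments. We use this idea too, but alone it would give the exponent $1$. Sharp aggregation rates are known for acyclic networks in which each agent speaks once [7], [8]. To our knowledge, no earlier work determines the worst-case delay of Bayesian SL on directed graphs or finds an exponent that depends on cycle length.

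Several other ideas in the proofs have precedents. The orthogonality behind Theorem 1 is a version, for directed cycles, of Hanson's observation that disagreement is unpredictable [9]. The lower bounds reduce the dynamics to polynomial approximation, as is standard for iterative linear solvers [10]. They use a form of Szegő's inequality at a corner [11]. Corners of this kind are known to govern products of orthogonal projections [12], and cyclically symmetric tuples of vectors like ours appear in the study of Bargmann invariants [13]. Theorem 3 exploits confounding by common sources, as in Dasaratha and He [14], with interpolation nodes adapted from Špalek [15].

## II. Background and Notation

There are $K\ge2$ agents and two hypotheses $\theta_1,\theta_2$, with positive prior probabilities $\pi(\theta_1),\pi(\theta_2)$. At each time $t=1,2,\ldots$, agent $k$ observes a vector $\boldsymbol x_{k,t}$ of finite dimension. Bold symbols are random.

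**Assumption 1 (Gaussian data).** Under each hypothesis, the stacked vector $(\boldsymbol x_{1,t},\ldots,\boldsymbol x_{K,t})$ is Gaussian and iid over time. Its covariance $C$ is the same under both hypotheses, and the KL divergence between its two laws is $\Delta\in(0,\infty)$. Each agent whitens its own data, so the diagonal blocks of $C$ are identities. Every nonzero eigenvalue of $C$ is at least $\lambda\in(0,1]$. □

Independent agents have $C=\mathrm{Id}$, and we may then take $\lambda=1$.

Write $C=B^{\mathsf T}B$, where $B=[B_1,\ldots,B_K]$ has full row rank $d$. Since $\Delta$ is finite, the difference of the means lies in the range of $C$. After centering, we therefore have
$$
\boldsymbol x_{k,t}=B_k^{\mathsf T}\boldsymbol y_t,\qquad \boldsymbol y_t\sim\mathcal G\big(\pm\sqrt{\Delta/2}\,u,\ \mathrm{Id}\big),
$$
where $\mathcal G$ denotes a Gaussian law, $u\in\mathbb R^d$ is a unit vector, and the plus sign corresponds to $\theta_1$. Agent $k$ thus observes the component of $\boldsymbol y_t$ in the range $\mathcal H_k$ of $B_k$. Let $P_k=B_kB_k^{\mathsf T}$ be the orthogonal projection onto $\mathcal H_k$. The matrices $BB^{\mathsf T}$ and $C$ have the same nonzero eigenvalues, so the eigenvalue condition reads
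$$
\sum_{k=1}^K P_k\succeq\lambda\,\mathrm{Id}. \tag{1}
$$
Conversely, any unit vector $u$ and any subspaces satisfying (1) define a model obeying Assumption 1.

### A. Network Graphs

We write $j\to k$ when agent $k$ hears agent $j\ne k$, and set $\mathcal N_k=\{j:j\to k\}$. Each agent also has access to its own past.

**Assumption 2 (Connectivity).** Every agent can reach every other agent along a directed path of at most $D$ links. Every link lies on a directed cycle of length at most $L$. □

The first condition implies the second with $L=D+1$. On an undirected graph we can take $L=2$.

### B. Learning Algorithms

***Centralized Bayesian Strategy.*** The benchmark is the maximum-a-posteriori (MAP) rule applied to all data up to time $t$. Its error probability is $p_t^\star$. □

***NB² Strategy.*** Let $A=[a_{jk}]$ be a primitive nonnegative matrix whose columns sum to one, with $a_{jk}=0$ unless $j\to k$ or $j=k$. Let $v$ be its Perron vector, normalized to sum to one, and let $\ell_k$ be the marginal likelihood of agent $k$. Starting from the prior, the agents compute
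$$
\boldsymbol\psi_{k,t}(\theta)\propto\boldsymbol\mu_{k,t-1}(\theta)\,\ell_k(\boldsymbol x_{k,t}|\theta)^{1/v_k},\qquad
\boldsymbol\mu_{k,t}(\theta)\propto\prod_j\boldsymbol\psi_{j,t}(\theta)^{a_{jk}}.
$$
Agent $k$ selects the maximizer of $\boldsymbol\mu_{k,t}$ and errs with probability $p_{k,t}$. For independent scalar Gaussian data with individual divergences $\Delta_j$, [1, Thm. 1] states that
$$
\lim_{t\to\infty}\frac{p_{k,t}}{p_t^\star}=e^{\varepsilon_k},\qquad
\varepsilon_k=\frac14\sum_{\tau=1}^\infty\sum_{j=1}^K\Big(\frac{[A^\tau]_{jk}}{v_j}-1\Big)^2\Delta_j. \tag{2}
$$
Traditional SL, which omits the power $1/v_k$, has the same limit when $A$ is doubly stochastic and the initial beliefs are chosen optimally. □

***Bayesian SL.*** All agents know the prior, the joint model, and the graph. At time $t$, agent $k$ announces its posterior $\boldsymbol\psi_{k,t}$ given its own data up to time $t$ and the announcements it heard before time $t$. It then hears the current announcements of its neighbors, updates its posterior to $\boldsymbol\mu_{k,t}$, and applies the MAP rule. From now on, $p_{k,t}$ refers to this strategy. □

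### C. Learning Delay

We work with finitely supported sequences $w=(w[1],w[2],\ldots)$ of vectors in $\mathbb R^d$, with the Euclidean inner product. We call $w[\tau]$ a *slice*, and let matrices act slice by slice. Set $\langle w,\boldsymbol y\rangle=\sum_\tau\langle w[\tau],\boldsymbol y_\tau\rangle$.

Let $u_t$ have its first $t$ slices equal to $u$ and the others zero. Let $\mathcal H_k^t$ consist of the sequences whose first $t$ slices lie in $\mathcal H_k$ and whose other slices vanish. Define recursively
$$
\begin{aligned}
\mathcal U_{k,t}&=\mathcal H_k^t+\operatorname{span}\{m_{j,s}:j\in\mathcal N_k,\ s<t\},\\
m_{k,t}&=\text{the orthogonal projection of }u_t\text{ onto }\mathcal U_{k,t},\\
\mathcal V_{k,t}&=\mathcal H_k^t+\operatorname{span}\{m_{j,s}:j\in\mathcal N_k,\ s\le t\}.
\end{aligned} \tag{3}
$$
These objects are deterministic and are supported on the first $t$ slices. The *delay* of agent $k$ is
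$$
\delta_{k,t}=\operatorname{dist}(u_t,\mathcal V_{k,t})^2 .
$$

**Lemma 1 (Delay and error probability).** *Under Assumption 1, if $\sup_t\delta_{k,t}<\infty$, then as $t\to\infty$,*
$$
\frac{p_{k,t}}{p_t^\star}=(1+o(1))\exp\Big(\frac{\Delta\,\delta_{k,t}}4\Big). \tag{4}
$$

*Proof.* Suppose an observer knows $\langle w,\boldsymbol y\rangle$ for all $w$ in a fixed subspace supported on the first $t$ slices. Let $m$ be the projection of $u_t$ onto that subspace. The observer's log likelihood ratio is $\sqrt{2\Delta}\langle m,\boldsymbol y\rangle$, so its posterior reveals exactly $\langle m,\boldsymbol y\rangle$. By induction, $\mathcal U_{k,t}$ and $\mathcal V_{k,t}$ describe what agent $k$ knows before and after the exchange at time $t$.

The log likelihood ratio has mean $\pm J$ and variance $2J$, where $J=\Delta\|m\|^2$. Let $\xi=\log(\pi(\theta_1)/\pi(\theta_2))$ and let $Q$ be the standard Gaussian tail. The MAP error is
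$$
\pi(\theta_1)Q\Big(\frac{J+\xi}{\sqrt{2J}}\Big)+\pi(\theta_2)Q\Big(\frac{J-\xi}{\sqrt{2J}}\Big).
$$
As $J\to\infty$, this is asymptotic to a positive constant times $J^{-1/2}e^{-J/4}$. Take $J=\Delta(t-\delta_{k,t})$ for agent $k$ and $J=\Delta t$ for the centralized rule. ∎

Comparing (2) with (4), we call $4\varepsilon_k/\Delta$ the delay of NB².

## III. Sensitivity to the Directed Cycles

### A. Upper Bound

**Theorem 1 (Delay of Bayesian SL).** *Under Assumptions 1 and 2, for all $k$ and $t$,*
$$
\delta_{k,t}\le230\Big(\frac{KLD^2}{\lambda}\Big)^{\frac L{L+2}}. \tag{5}
$$

*Proof.* See Appendix B. ∎

Bayesian SL therefore stays within a constant factor of the centralized error probability, also for dependent data. The bound does not involve the dimensions of the observations.

Theorem 1 can improve on (2) already for iid agents. For doubly stochastic $A$, the term $\tau=1$ in (2) and the Cauchy–Schwarz inequality give
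$$
\frac{4\varepsilon_k}\Delta\ge K\sum_ja_{jk}^2-1\ge\frac K{|\mathcal N_k|+1}-1.
$$
An agent with boundedly many neighbors thus has a delay at least linear in $K$ under every such matrix. At bounded diameter, its Bayesian delay is sublinear.

The exponent in (5) comes from an angle. The messages exchanged around a cycle define a trigonometric polynomial. Bayes' rule forces its negative frequencies to vanish. The length of the cycle confines its values to the sector $|\arg z|\le\pi/2-\pi/L$. A function with both properties cannot have a tall peak, and this limits how long a disagreement can persist.

### B. Lower Bound

**Definition 1.** An *$L$-cyclic partition* divides the agents into nonempty groups indexed by $\mathbb Z_L$, so that each link either stays within a group or goes from a group $i$ to group $i+1$. □

**Theorem 2 (The exponent cannot be improved).** *Let $L\ge2$, and suppose the graph has an $L$-cyclic partition with at least $N$ agents in each group. For every $\lambda\in(0,1]$ and $\Delta>0$, there is a model satisfying Assumption 1 such that, for every agent $k$ and all sufficiently large $t$,*
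$$
\delta_{k,t}\ge\frac1{200}\Big(\frac N{L^5\lambda}\Big)^{\frac L{L+2}}-1. \tag{6}
$$
*If each group consists of one agent, $C$ can be taken nonsingular.*

*Proof.* See Appendix C. ∎

In the construction, agents in the same group observe the same vector. Its dimension grows with $N/\lambda$.

**Corollary 1 (Worst case at a given diameter).** *Let $K\ge D+1\ge2$ and $\lambda\in(0,1]$. Let $W$ be the supremum of $\limsup_t\max_k\delta_{k,t}$ over all strongly connected $K$-agent graphs of diameter at most $D$ and all models satisfying Assumption 1. There are positive constants $c_D,C_D$, depending only on $D$, such that*
$$
c_D\Big(\frac K\lambda\Big)^{\frac{D+1}{D+3}}-1\le W\le C_D\Big(\frac K\lambda\Big)^{\frac{D+1}{D+3}}.
$$

*Proof.* Apply Theorem 1 with $L=D+1$. For the lower bound, form $L$ groups of size at least $\lfloor K/L\rfloor$ and include every link allowed by Definition 1. This graph has diameter $D$, and Theorem 2 applies. ∎

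The theorems also determine the worst-case growth in $1/\lambda$ on many fixed graphs. Any split of the agents into two groups is a $2$-cyclic partition. The growth is therefore $\Theta(\lambda^{-1/2})$ on every connected undirected graph, including the complete graph. It is $\Theta(\lambda^{-3/5})$ on the directed triangle and $\Theta(\lambda^{-L/(L+2)})$ on the directed ring of $L$ agents.

This growth is not forced by the use of scalar messages. The centralized log likelihood ratio is linear in the data, so it is a sum of locally computable terms. The agents could add these terms along a tree directed toward a root and return the total along a tree directed away from it. Running the two operations in alternate rounds uses one real number per agent per round, and gives a delay $O(D)$ for every $\lambda$. The loss in (6) arises because the announced number is the sender's posterior.

## IV. Comparing Strategies

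We now return to the independent data of [1]. An exact posterior gives its owner the best possible decision, but it may be a poor message for the other agents. The next example shows that this effect can reverse the ranking of the two strategies.

**Theorem 3 (NB² can outperform Bayesian SL).** *For every integer $M\ge1$ and every $\Delta>0$, there is a strongly connected directed network with $8M^2<K\le31M^2$ agents and diameter at most three. Its agents have independent scalar Gaussian data of total divergence $\Delta$, some agents being uninformative, and the following properties hold.*

*i) Under Bayesian SL, $\delta_{k,t}\ge\sqrt K/40-1$ for every agent $k$ and all $t>M$.*

*ii) For a suitable combination matrix, every informative agent has NB² delay $27/8$.*

*iii) Some links can be deleted so that the graph stays strongly connected and every Bayesian delay is at most $2$.*

*Proof.* See Appendix D. ∎

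By Theorem 1, Lemma 1, and (2), the Bayesian error probability of each informative agent exceeds its NB² error probability, asymptotically, by a factor of at least
$$
\exp\Big(\frac\Delta4\Big(\frac{\sqrt K}{40}-\frac{35}8\Big)\Big).
$$

The network consists of sources, relays, and one hub. Different sources are heard by different numbers of relays. A Bayesian relay gives full weight to each source it hears, so the widely heard sources dominate what reaches the hub. Undoing this imbalance takes many rounds of feedback. Under NB², each relay can discount a source in advance by the number of its listeners.

## V. Conclusion

Exact posterior exchange has a bounded delay on every strongly connected network with binary Gaussian shift-in-mean data. When correlated vector data are allowed, its worst-case order at fixed diameter is $(K/\lambda)^{(D+1)/(D+3)}$. With independent data, it can be polynomially faster or polynomially slower than the pooling strategies evaluated in [1].

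Two questions remain open. For independent data on directed graphs of fixed diameter $D\ge3$, our results only place the worst-case exponent of $K$ between $1/2$ and $(D+1)/(D+3)$. We also do not know the exponent of $1/\lambda$ on a graph for which the best values of $L$ in Assumption 2 and Definition 1 differ.

## Appendix A: Auxiliary Results

**Lemma 2 (Polynomials with values in a sector).** *Let $0\le\gamma<1$ and $T\ge2$. Let $f$ be a polynomial of degree less than $T$, with $f(0)$ real, that maps the unit circle into $\Sigma=\{re^{\mathrm i\varphi}:r\ge0,\ |\varphi|\le\gamma\pi/2\}$. Then*
$$
|f(1)|\le e\,(2T)^\gamma f(0).
$$

*Proof.* The set $\Sigma$ is closed and convex. By the Poisson formula, $f$ maps the whole unit disk into $\Sigma$.

For $a>0$ and $\gamma'\in(\gamma,1)$, the function $g=(f+a)^{1/\gamma'}$ is analytic in the disk, has positive real part, and satisfies $g(0)>0$. The Herglotz representation gives $|g(\zeta)|\le g(0)(1+|\zeta|)/(1-|\zeta|)$. Put $r=1-1/T$. Letting $a\downarrow0$ and $\gamma'\downarrow\gamma$, we get
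$$
\max_{|\zeta|=r}|f(\zeta)|\le(2T)^\gamma f(0).
$$
Apply the maximum principle to $f(\zeta)/\zeta^{T-1}$ on $|\zeta|\ge r$, including the point at infinity. It gives $|f(1)|\le r^{-(T-1)}\max_{|\zeta|=r}|f(\zeta)|$, and $r^{-(T-1)}\le e$. ∎

**Lemma 3 (Polynomials near a corner).** *Let $n\ge1$, $0\le\vartheta<\pi/2$, and*
$$
\rho=\tfrac1{16}(3n)^{-(2-2\vartheta/\pi)}.
$$
*There are at most $2n+1$ points $x_b\in[\rho,1]$, with positive weights $\nu_b$ summing to one, such that*
$$
\sum_b\nu_b\,|q(x_be^{\pm\mathrm i\vartheta})|^2\ge\tfrac14 \tag{7}
$$
*for every real polynomial $q$ of degree at most $n$ with $q(0)=1$.*

*Proof.* Since $q$ is real, the sign in (7) is immaterial. Let $E$ be the union of the segments $[0,e^{\mathrm i\vartheta}]$ and $[0,e^{-\mathrm i\vartheta}]$. Put $S=\max_E|q|$ and $\kappa=\pi/(2\pi-2\vartheta)$.

Bernstein's inequality states that a polynomial of degree at most $n$ bounded by $S$ on $[-1,1]$ is bounded by $S|x+\sqrt{x^2-1}|^n$ at each complex $x$, for the branch of larger modulus. Applying it to one segment of $E$ gives
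$$
|q|\le S(3+\sqrt{10})^n\le Se^{2n}
$$
on the unit disk.

The set $E$ cuts the disk into one or two sectors, each of opening $\pi/\kappa'$ for some $\kappa'\ge\kappa$. A rotation followed by $w\mapsto w^{\kappa'}$ maps such a sector onto the upper half-disk. At a point $\zeta$ of the half-disk, the harmonic measure of the circular arc is
$$
\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le\frac4\pi|\zeta|.
$$
The subharmonic function $\log(|q|/S)$ is at most $0$ on $E$ and at most $2n$ on the arc. Hence
$$
|q(w)|\le S\exp(3n|w|^\kappa),\qquad|w|\le1.
$$
In particular, $|q|\le eS$ on the disk of radius $16\rho$. By the Schwarz lemma,
$$
|q(w)-q(0)|\le(e+1)S/16<S/4,\qquad|w|\le\rho.
$$
Let $S'=\max_{\rho\le x\le1}|q(xe^{\mathrm i\vartheta})|$. Any value of $q$ on $|w|\le\rho$ is within $S/2$ of $q(\rho e^{\mathrm i\vartheta})$. Thus $S\le S'+S/2$, and $|q(0)|\le S\le2S'$.

This inequality holds for every real polynomial of degree at most $n$. By the Hahn–Banach and Riesz theorems, there is a complex measure $\sigma$ on $[\rho,1]$, of total variation at most $2$, such that
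$$
q(0)=\operatorname{Re}\int q(xe^{\mathrm i\vartheta})\,d\sigma(x)
$$
for all these polynomials. Normalize $|\sigma|$ to a probability measure $\nu$. When $q(0)=1$, the Cauchy–Schwarz inequality gives $\int|q(xe^{\mathrm i\vartheta})|^2d\nu\ge1/4$.

The integrand is a polynomial in $x$ of degree at most $2n$. By Carathéodory's theorem, $\nu$ can be replaced by a probability measure on at most $2n+1$ points of $[\rho,1]$ with the same first $2n$ moments. ∎

## Appendix B: Proof of Theorem 1

Let $r_{k,t}=u_t-m_{k,t}$ and $I_{k,t}=\|m_{k,t}\|^2=t-\|r_{k,t}\|^2$, with $u_0=m_{k,0}=0$. From (3),
$$
\delta_{k,t}\le\|r_{k,t}\|^2,\qquad P_kr_{k,t}=0. \tag{8}
$$
If $s<\tau$ and $j\in\mathcal N_k\cup\{k\}$, then $m_{j,s}\in\mathcal U_{k,\tau}$. Therefore
$$
\langle m_{k,\tau},m_{j,s}\rangle=\langle u_\tau,m_{j,s}\rangle=I_{j,s},\qquad
\|m_{k,\tau}-m_{j,s}\|^2=I_{k,\tau}-I_{j,s}. \tag{9}
$$

Put $\beta=L/(L+2)$ and $T=\lceil(176KLD^2/\lambda)^\beta\rceil$. Fix a horizon $t_0$, and let $S$ be the maximum of $\|r_{k,t}\|^2$ over all agents and all $t\le t_0$. We will show that $S\le11T/9$.

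If the maximum is attained at a time $t\le T$, then $S\le T$. Otherwise, fix a maximizing time $t>T$. Below, $s$ and $\tau$ range over the window $\{t-T+1,\ldots,t\}$, and a bar denotes an average over this window.

*Step 1: A polynomial attached to a cycle.* Fix a directed cycle $\mathcal C$ of length $n$, where $2\le n\le L$. Define
$$
F(\tau,s)=\sum_{(j\to k)\in\mathcal C}\langle m_{j,\tau}-m_{k,\tau},\,m_{j,s}\rangle,\qquad
f(\zeta)=\sum_{\tau,s}F(\tau,s)\,\zeta^{s-\tau}.
$$
By (9), $F(\tau,s)=0$ for $s<\tau$. Hence $f$ is a polynomial of degree less than $T$.

Let $|\zeta|=1$. Label the cycle by $\mathbb Z_n$, and put $X_j=\sum_s\zeta^sm_{j,s}$. We take complex inner products to be conjugate-linear in the first argument. Expanding $X_j=\sum_{l=0}^{n-1}\widehat X_l\,e^{2\pi\mathrm ijl/n}$ gives
$$
f(\zeta)=\sum_{j\in\mathbb Z_n}\langle X_j-X_{j+1},X_j\rangle
=n\sum_{l=1}^{n-1}\big(1-e^{-2\pi\mathrm il/n}\big)\|\widehat X_l\|^2.
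$$
The number $1-e^{-2\pi\mathrm il/n}$ has argument $\pi/2-\pi l/n$, whose absolute value is at most $\pi/2-\pi/L$. Lemma 2 therefore applies with $\gamma=1-2/L$.

*Step 2: The values at zero and one.* Each agent of the cycle appears once as a sender and once as a receiver. It follows that
$$
F(\tau,\tau)=\frac12\sum_{(j\to k)\in\mathcal C}\|m_{j,\tau}-m_{k,\tau}\|^2,\qquad
f(1)=\frac{T^2}2\sum_{(j\to k)\in\mathcal C}\|\bar m_j-\bar m_k\|^2.
$$
Comparing both messages with $m_{j,\tau-1}$ and using (9), we get
$$
\tfrac12\|m_{j,\tau}-m_{k,\tau}\|^2\le(I_{j,\tau}-I_{j,\tau-1})+(I_{k,\tau}-I_{j,\tau-1}).
$$
Sum over the cycle and the window. Since $I_{k,t}\le t$ and $I_{k,t-T}\ge t-T-S$,
$$
f(0)=\sum_\tau F(\tau,\tau)\le2\sum_{k\in\mathcal C}(I_{k,t}-I_{k,t-T})\le2L(T+S).
$$
Every link lies on such a cycle. As $2-\gamma=1/\beta$ and $8e<22$, Lemma 2 gives
$$
\|\bar m_j-\bar m_k\|^2\le22L\,T^{-1/\beta}(T+S)\qquad\text{whenever }j\to k. \tag{10}
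$$
By the triangle inequality, (10) holds for every pair of agents after multiplying its right-hand side by $D^2$.

*Step 3: From agreement to accuracy.* By (8), $P_j\bar r_k=P_j(\bar r_k-\bar r_j)=P_j(\bar m_j-\bar m_k)$. Using (1) and the choice of $T$,
$$
\|\bar r_k\|^2\le\frac1\lambda\sum_{j=1}^K\|P_j\bar r_k\|^2
\le\frac{22KLD^2}\lambda\,T^{-1/\beta}(T+S)\le\frac{T+S}8.
$$
Moreover, $\bar m_k\in\mathcal U_{k,t}$ and $\|u_t-\bar u\|^2=\sum_{i=0}^{T-1}(i/T)^2\le T/3$. For the maximizing agent,
$$
S\le\|u_t-\bar m_k\|^2\le2\|u_t-\bar u\|^2+2\|\bar r_k\|^2\le\frac{2T}3+\frac{T+S}4.
$$
Thus $S\le11T/9$, whatever the horizon.

The number rounded up in the definition of $T$ exceeds $18$, so $T\le\frac{19}{18}\cdot176\,(KLD^2/\lambda)^\beta$. Since $\frac{11}9\cdot\frac{19}{18}\cdot176<230$, (5) follows from (8). ∎

## Appendix C: Proof of Theorem 2

Put $\beta=L/(L+2)$ and
$$
n=\Big\lfloor\frac13\Big(\frac N{8L^5\lambda}\Big)^\beta\Big\rfloor .
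$$
If $n=0$, the right-hand side of (6) is negative, and any independent model will do. Suppose $n\ge1$. It suffices to construct a model with $\delta_{k,t}\ge n/8$ for all $k$ and all $t\ge n$.

*Step 1: Choice of the parameters.* Set
$$
\omega=e^{2\pi\mathrm i/L},\qquad\eta=\frac{(3n)^{-1/\beta}}{32L},\qquad\chi=1-(1-\eta)\omega,\qquad\vartheta=|\arg\chi|.
$$
Since $\operatorname{Re}\chi>0$, we have $\vartheta<\pi/2$. Also,
$$
|\arg(1-\omega)|=\frac\pi2-\frac\pi L,\qquad|1-\omega|\ge\frac4L,\qquad|\chi-(1-\omega)|=\eta.
$$
It follows that $\vartheta\ge\pi/2-\pi/L-\arcsin(\eta L/4)$, and hence
$$
2-\frac{2\vartheta}\pi\le\frac1\beta+\frac{\eta L}4\le\frac1\beta+\frac1{3n}.
$$
Take the points $x_b$ and weights $\nu_b$ from Lemma 3. Since $(3n)^{1/(3n)}\le2$, that lemma has $\rho\ge(3n)^{-1/\beta}/32\ge2\eta$. Define
$$
\epsilon_b=x_b/2\in[\eta,1/2],\qquad z_b=1-\epsilon_b\chi.
$$
Applying (7) to $w\mapsto q(1-|\chi|w/2)$ shows that
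$$
\sum_b\nu_b|q(z_b)|^2\ge\tfrac14 \tag{11}
$$
for every real polynomial $q$ of degree at most $n$ with $q(1)=1$.

*Step 2: The model.* For each $b$ we build a block $\mathbb C^L$, with coordinates indexed by $l\in\mathbb Z_L$. We omit $b$ while describing one block. Define the probability vector
$$
\alpha_l=(1-\epsilon)\,\mathbb I[l=0]+\epsilon(1-\eta)\,\mathbb I[l=1]+\epsilon\eta/L,
$$
where $\mathbb I$ is the indicator function. It satisfies $\sum_l\alpha_l\omega^l=z$. For $i\in\mathbb Z_L$, let
$$
\phi_i=\big(\sqrt{\alpha_l}\,\omega^{-il}\big)_{l\in\mathbb Z_L},\qquad h_i=\phi_{i+1}-\bar z\,\phi_i .
$$
Then $\|\phi_i\|=1$ and $\langle\phi_{i+1},\phi_i\rangle=z$, so
$$
\langle\phi_i,h_i\rangle=0,\qquad\|h_i\|^2=1-|z|^2\le2|1-z|\le4\epsilon. \tag{12}
$$

Let $\mathbb R^d$ be the direct sum of the blocks, viewed as a real space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. In block $b$, let $u$ equal $\sqrt{\nu_b}\,(1,0,\ldots,0)$. For an agent $k$ in group $i$, let $\mathcal H_k$ be the direct sum over the blocks of the complex lines $\mathbb Ch_i$. For a complex subspace, real and complex orthogonality coincide, and so do the two orthogonal projections.

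*Step 3: The eigenvalue condition.* Within a block, summing over $i$ cancels the off-diagonal entries:
$$
\sum_{i\in\mathbb Z_L}\frac{h_ih_i^*}{\|h_i\|^2}=\frac L{1-|z|^2}\operatorname{diag}\big(\alpha_l|\omega^l-z|^2\big). \tag{13}
$$
For $l\ne l'$ we have $1-\cos(2\pi(l-l')/L)\ge8/L^2$. Therefore
$$
|\omega^l-z|\ge1-\operatorname{Re}(\omega^{-l}z)\ge8(1-\alpha_l)/L^2.
$$
Since $\alpha_0\ge1/2$ and $\alpha_1\ge\epsilon/2$, this gives $|1-z|\ge4\epsilon/L^2$, and $|\omega^l-z|\ge4/L^2$ for $l\ne0$. Using $\epsilon\ge\eta$ and $\alpha_l\ge\epsilon\eta/L$, we obtain
$$
\alpha_l|\omega^l-z|^2\ge16\epsilon\eta/L^5\qquad\text{for all }l.
$$
In particular, $h_i\ne0$. By (12), each diagonal entry in (13) is at least $4\eta/L^4$. Every group has at least $N$ agents, so
$$
\sum_kP_k\succeq\frac{4N\eta}{L^4}\,\mathrm{Id}=\frac{N(3n)^{-1/\beta}}{8L^5}\,\mathrm{Id}\succeq\lambda\,\mathrm{Id}.
$$
This is (1). If every group has one agent, the dimensions of the $\mathcal H_k$ sum to $d$. Then $B$ is square and $C$ is nonsingular.

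*Step 4: The residuals are polynomials.* Let $r_{k,t}=u_t-m_{k,t}$, and write $[\tau,b]$ for block $b$ of slice $\tau$. We claim the following. For an agent $k$ in group $i$ and for $1\le\tau\le t$, there is a real polynomial $q_{k,t,\tau}$, independent of $b$, such that
$$
\langle\phi_{i,b},r_{k,t}[\tau,b]\rangle=\sqrt{\nu_b\alpha_{0,b}}\;q_{k,t,\tau}(z_b),\qquad
q_{k,t,\tau}(1)=1,\qquad\deg q_{k,t,\tau}\le t-\tau. \tag{14}
$$

We argue by induction on $t$. By (3),
$$
m_{k,t}=g+\sum_{j\in\mathcal N_k}\sum_{s<t}c_{j,s}m_{j,s},
$$
with $g\in\mathcal H_k^t$ and real coefficients $c_{j,s}$. Messages sent before time $\tau$ vanish on slice $\tau$. Hence
$$
r_{k,t}[\tau]=u-g[\tau]-\sum_{j\in\mathcal N_k}\ \sum_{\tau\le s<t}c_{j,s}\big(u-r_{j,s}[\tau]\big).
$$
Take the inner product with $\phi_{i,b}$ in block $b$. The vector $u$ contributes $\sqrt{\nu_b\alpha_{0,b}}$, and $g$ contributes zero by (12). If $j$ is in group $i$, the induction hypothesis applies directly to $r_{j,s}$.

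Otherwise, $j$ is in group $i-1$, and $r_{j,s}[\tau,b]$ is orthogonal to $h_{i-1,b}$. Since $\phi_i=\bar z\phi_{i-1}+h_{i-1}$,
$$
\langle\phi_{i,b},r_{j,s}[\tau,b]\rangle=z_b\,\langle\phi_{i-1,b},r_{j,s}[\tau,b]\rangle.
$$
Put $e_j=0$ in the first case and $e_j=1$ in the second. The polynomial
$$
q_{k,t,\tau}(z)=1-\sum_{j\in\mathcal N_k}\ \sum_{\tau\le s<t}c_{j,s}\big(1-z^{e_j}q_{j,s,\tau}(z)\big)
$$
has all the properties in (14). When $t=\tau$ the sum is empty, which also starts the induction.

*Step 5: The delay.* Apply the same calculation to the residual of $u_t$ after projection onto $\mathcal V_{k,t}$. The sum now includes $s=t$, so the polynomial $q$ for slice $\tau$ has degree at most $t-\tau+1$.

For $t\ge n$, this degree is at most $n$ on each of the last $n$ slices. The vectors $\phi_{i,b}$ have unit norm and $\alpha_{0,b}\ge1/2$. By (11), each of those slices has squared norm at least
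$$
\sum_b\nu_b\alpha_{0,b}|q(z_b)|^2\ge\tfrac18.
$$
Summing over them gives $\delta_{k,t}\ge n/8$. ∎

## Appendix D: Proof of Theorem 3

*Step 1: Weights.* Let $\mathcal B=\{1\}\cup\{4m^2:1\le m\le M\}$. Lagrange interpolation gives $q(0)=\sum_{b\in\mathcal B}c_bq(b)$ for every polynomial of degree at most $M$, where
$$
c_1=\prod_{m=1}^M\frac{4m^2}{4m^2-1}\le\frac\pi2,\qquad
|c_{4m^2}|=\frac2{4m^2-1}\cdot\frac{(M!)^2}{(M-m)!(M+m)!}\le\frac2{4m^2-1}.
$$
The first bound is Wallis's product. Hence $\Lambda=\sum_b|c_b|\le1+\pi/2$. Put $\nu_b=|c_b|/\Lambda$. By the Cauchy–Schwarz inequality, for real $q$,
$$
\sum_b\nu_bq(b)^2\ge\Lambda^{-2}>\tfrac17\qquad\text{if }q(0)=1\text{ and }\deg q\le M. \tag{15}
$$

*Step 2: Sets of listeners.* Let $n=8M^2$. For each $b\in\mathcal B$ we construct a random $b$-element subset of $\{1,\ldots,n\}$ that contains each point with probability $b/n$ and takes few values. For $b=1$, use a uniform singleton.

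For $b=g^2$ with $g=2m$, remove disjoint $b$-element sets until $n'\in[2b,3b)$ points remain. Give each removed set probability $b/n$. Split the remaining points into $\sigma\in[g,2g)$ singletons and blocks of size $g$. There are at least $g$ blocks and fewer than $3g$. With the remaining probability $n'/n$, draw a set as follows:

- with probability $\sigma g/n'$, choose uniformly $g$ singletons and $g-1$ blocks;
- otherwise, choose uniformly $g$ blocks.

In this draw each singleton is included with probability $b/n'$. The same holds for the points in blocks, by symmetry and because the set has size $b$.

The indicator vectors in this draw lie in a space of dimension less than $5g$. By Carathéodory's theorem, at most $5g$ of the sets suffice to preserve the inclusion probabilities. The total number of sets used, over all $b$, is at most
$$
n+\sum_{m=1}^M\Big(\frac n{4m^2}+10m\Big)\le22M^2.
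$$

*Step 3: The network.* There are a hub $o$, relays $1,\ldots,n$, and one source $s$ for each set $O_s$ used with positive probability. Thus $8M^2<K\le31M^2$. The relays in $O_s$ hear $s$, the hub hears all relays, and every other agent hears the hub. The diameter is at most three.

Let $b_s=|O_s|$, and let $w_s$ be $\nu_{b_s}$ times the probability of $O_s$. Then $\sum_sw_s=1$, and for each relay $i$ and each $b\in\mathcal B$,
$$
\sum_{s:\ b_s=b,\ i\in O_s}w_s=\nu_b\,b/n. \tag{16}
$$
Source $s$ has divergence $w_s\Delta$. The hub and the relays are uninformative. Their data never enter a posterior, so we omit those coordinates. We then have one coordinate per source, and $u=(\sqrt{w_s})_s$.

*Step 4: Proof of i).* Let $\mathcal Z_t=\operatorname{span}\{m_{o,\tau}:\tau\le t\}$. Let $\Pi_i$ project onto the coordinates of the sources heard by relay $i$.

A source message has the form $m_{s,t}=g+z$, with $g\in\mathcal H_s^t$ and $z\in\mathcal Z_{t-1}$. By (8), coordinate $s$ of $g[t]$ equals $\sqrt{w_s}\ne0$. Since the relays also hear the hub, induction on $t$ gives
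$$
\mathcal U_{i,t+1}=\mathcal V_{i,t}=\mathcal Z_t+\sum_{s:\,i\in O_s}\mathcal H_s^t.
$$
Consequently,
$$
m_{i,t+1}=\Pi_iu_t+(\mathrm{Id}-\Pi_i)z_{i,t}, \tag{17}
$$
where $z_{i,t}$ is any minimizer of $\|(\mathrm{Id}-\Pi_i)(u_t-z)\|$ over $z\in\mathcal Z_t$.

Let $\mathcal E$ be the space of sequences whose coordinate $s$ in slice $\tau$ is $\sqrt{w_s}$ times a function of $(b_s,\tau)$. It contains every $u_t$. The operator $R=\frac1n\sum_i\Pi_i$ multiplies coordinate $s$ by $b_s/n$, so it preserves $\mathcal E$. By (16),
$$
\langle\Pi_ix,x'\rangle=\langle Rx,x'\rangle\qquad\text{for all }x,x'\in\mathcal E. \tag{18}
$$

Write $\widetilde m_t=\frac1n\sum_im_{i,t}$. We show by induction that $\widetilde m_t\in\mathcal E$ and $m_{i,t}-\widetilde m_t\perp\mathcal E$. At $t=1$ these vectors are zero.

Suppose the claim holds up to time $t$. Then $\mathcal V_{o,t}$ is the sum of $\operatorname{span}\{\widetilde m_\tau:\tau\le t\}$ and a subspace orthogonal to $\mathcal E$. The projection of $u_t$ onto $\mathcal V_{o,t}$ therefore lies in that span. The same reasoning at earlier times shows that the span contains $\mathcal Z_t$. By (18), the minimization in (17) is the same for all relays, so we can choose a common minimizer $z_t$. Then
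$$
\widetilde m_{t+1}=Ru_t+(\mathrm{Id}-R)z_t,\qquad
m_{i,t+1}-\widetilde m_{t+1}=(\Pi_i-R)(u_t-z_t). \tag{19}
$$
The first vector is in $\mathcal E$, and the second is orthogonal to $\mathcal E$ by (18). This completes the induction.

A second induction, using (19), shows that for $\tau\le t$ coordinate $s$ of $\widetilde m_t[\tau]$ equals $\sqrt{w_s}f(b_s)$. Here $f$ is a real polynomial independent of $s$, with $f(0)=0$ and $\deg f\le t-\tau$. The projection of $u_t$ onto $\mathcal V_{o,t}$ has the same form. Applying (15) to $q=1-f$ on the last $M+1$ slices gives
$$
\delta_{o,t}\ge(M+1)/7,\qquad t>M.
$$

For a relay, $m_{i,t+1}\in\mathcal V_{o,t+1}$ implies $\delta_{o,t+1}\le1+\delta_{i,t}$. For a source $s$ and a relay $i\in O_s$, the inclusion $\mathcal V_{s,t}\subseteq\mathcal V_{i,t}$ implies $\delta_{s,t}\ge\delta_{i,t}$. Every delay is thus at least $M/7-1\ge\sqrt K/40-1$.

*Step 5: Proof of ii).* Let the nonzero combination weights be
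$$
a_{oo}=\frac12,\qquad a_{io}=\frac1{2n},\qquad a_{si}=\frac{nw_s}{b_s}\ \ (i\in O_s),\qquad a_{os}=1.
$$
The columns sum to one by (16). The matrix is irreducible and has a positive diagonal entry, so it is primitive. Its Perron vector is
$$
v_o=\frac12,\qquad v_i=\frac1{4n},\qquad v_s=\frac{w_s}4.
$$

View $a_{jk}$ as the probability of moving from $k$ to $j$, and put $\varrho_\tau=[A^\tau]_{oo}$. Starting from the hub, the chain is at a relay at time $\tau\ge2$ with probability $\varrho_{\tau-1}/2$. It is at source $s$ with probability $w_s\varrho_{\tau-2}/2$. Hence
$$
\varrho_\tau+\frac{\varrho_{\tau-1}+\varrho_{\tau-2}}2=1.
$$
The numbers $\zeta_\tau=2\varrho_\tau-1$ therefore satisfy
$$
\zeta_0=1,\qquad\zeta_1=0,\qquad\zeta_{\tau+2}=-\frac{\zeta_\tau+\zeta_{\tau+1}}2,\qquad
\frac{[A^{\tau+2}]_{so}}{v_s}-1=\zeta_\tau .
$$
For $\Phi(x,y)=\frac{11}8x^2+\frac12xy+\frac32y^2$, substitution gives
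$$
\Phi(\zeta_\tau,\zeta_{\tau+1})-\Phi(\zeta_{\tau+1},\zeta_{\tau+2})=\zeta_\tau^2.
$$
Since $\zeta_\tau\to0$, we obtain $\sum_{\tau\ge0}\zeta_\tau^2=11/8$.

A chain started at a source first moves to the hub. It visits no source at times $1$ and $2$, and each of these times contributes $1$ to $4\varepsilon_k/\Delta$ in (2). The NB² delay of every source is thus $2+11/8=27/8$.

*Step 6: Proof of iii).* Keep one outgoing link of each source and delete its others. The graph remains strongly connected, and (17) still holds. The projections $\Pi_i$ are now mutually orthogonal and sum to the identity.

Let $\mathcal Y_t=\operatorname{span}\{\Pi_iu_\tau:1\le i\le n,\ \tau\le t\}$. This space contains $u_t$ and is invariant under each $\Pi_i$. We have $\mathcal V_{o,1}=\mathcal Y_0=\{0\}$. If $\mathcal V_{o,t}=\mathcal Y_{t-1}$, then $\mathcal Z_t\subseteq\mathcal Y_{t-1}$, and (17) gives $m_{i,t+1}\in\Pi_iu_t+\mathcal Y_{t-1}$. Hence $\mathcal V_{o,t+1}=\mathcal Y_t$.

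It follows that $m_{o,t}=u_{t-2}$ for $t\ge2$. This vector belongs to every $\mathcal V_{k,t}$, so every delay is at most $2$. ∎

## References

[1] F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, "Performance evaluation of social learning," arXiv:2606.09176, 2026.

[2] B. Huang and I-H. Wang, "On the price of decentralization in decentralized detection," *IEEE Trans. Inf. Theory*, vol. 71, no. 4, pp. 2341–2359, 2025.

[3] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479, 2026.

[4] M. O. Sayin, S. S. Kozat, and T. Başar, "Team-optimal distributed MMSE estimation in general and tree networks," arXiv:1610.00681.

[5] E. Mossel, N. Olsman, and O. Tamuz, "Efficient Bayesian learning in social networks with Gaussian estimators," arXiv:1002.0747.

[6] S. Aaronson, "The complexity of agreement," in *Proc. ACM STOC*, 2005.

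[7] A. Pal, "Optimal lower bounds for networked information aggregation," arXiv:2608.15472, 2026.

[8] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam, "Optimal rates for agentic networked information aggregation," arXiv:2609.05318, 2026.

[9] R. Hanson, "Disagreement is unpredictable," *Economics Letters*, vol. 77, pp. 365–369, 2002.

[10] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, pp. 153–175, 1992.

[11] G. Szegő, "Über einen Satz von A. Markoff," *Math. Z.*, vol. 23, pp. 45–61, 1925.

[12] C. Badea and D. Seifert, "Ritt operators and convergence in the method of alternating projections," *J. Approx. Theory*, vol. 205, pp. 133–148, 2016.

[13] C. Fernandes, R. Wagner, L. Novo, and E. F. Galvão, "Unitary-invariant witnesses of quantum imaginarity," *Phys. Rev. Lett.*, vol. 133, 190201, 2024.

[14] K. Dasaratha and K. He, "Aggregative efficiency of Bayesian learning in networks," arXiv:1911.10116.

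[15] R. Špalek, "A dual polynomial for OR," arXiv:0803.4516, 2008.
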